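# NEGATIVE INERTIA YIELDS STRONG CONVERGENCE AND THE OPTIMAL RESIDUAL RATE FOR A TWO-PARAMETER INERTIAL FORWARD-BACKWARD ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the inertial iteration
$$y_n=x_n+\beta_n(x_n-x_{n-1}),\qquad x_{n+1}=x_n+\alpha_n(x_n-x_{n-1})+Ty_n-y_n,$$
where $T$ is a nonexpansive mapping with a fixed point on a real Hilbert space, for example the forward-backward mapping of a maximal monotone and a cocoercive operator. We give explicit bounded negative sequences $\{\alpha_n\}$ and $\{\beta_n\}$, independent of $T$, for which the iterates converge in norm to a fixed point and $\|y_n-Ty_n\|=O(1/n)$. This order is optimal. The step size is constant, and no projection, anchor or correction term is added. In contrast, the worst-case residual is at least of order $n^{-1/2}$ if $0\le\beta_n\le\mu\alpha_n$, or if $|\alpha_n|\le\bar\alpha<1$ and $|\beta_n|\le\mu$, even for adaptively chosen parameters. A variant with a predictor and an Armijo-like test converges strongly to a common solution, when one exists, of finitely many monotone inclusions with Lipschitz forward operators.

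**Keywords.** Forward-backward splitting method; Inertial extrapolation; Negative momentum; Optimal convergence rate; Strong convergence.

## 1. Introduction

Let $H$ be a real Hilbert space with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. Many models in optimization and signal processing lead to the inclusion
$$\text{find } x\in H \text{ such that } 0\in Ax+Bx, \tag{1.1}$$
where $A:H\rightrightarrows H$ is maximal monotone and $B:H\to H$ is monotone. Write $J_{\gamma A}=(I+\gamma A)^{-1}$. If $B$ is $1/L$-cocoercive and $0<\gamma\le 2/L$, then the forward-backward mapping $T=J_{\gamma A}(I-\gamma B)$ is nonexpansive, and its fixed points are the solutions of (1.1). Tseng [22] handles a merely Lipschitz $B$ by a second forward step.

Inertial versions of these methods [1, 2, 17] arise from the damped system $\ddot x+\iota(t)\dot x+\gamma^{-1}(x-Tx)=0$. In the discretization written down by Liu [16, (1.3)], the operator may be evaluated at any point of the line through the last two iterates. With the constant time step $\sqrt\gamma$, this gives
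$$\begin{cases}y_n=x_n+\beta_n(x_n-x_{n-1}),\\ x_{n+1}=x_n+\alpha_n(x_n-x_{n-1})+Ty_n-y_n.\end{cases} \tag{1.2}$$
The choice $\beta_n=0$ is the heavy-ball method, and $\beta_n=\alpha_n$ is the Nesterov form $x_{n+1}=Ty_n$. If $T=(1-\lambda)I+\lambda S$ with $0<\lambda<1$, then (1.2) is the general inertial Mann algorithm for $S$ of Dong, Cho and Rassias [6], with constant relaxation.

Inertia is introduced in order to gain speed. However, for a fixed nonexpansive $T$ with no further structure, the results known to us for (1.2) give only residual estimates of order $n^{-1/2}$, as without inertia, and only weak convergence. Strong convergence does fail for the proximal point algorithm [11] and for FISTA [7].

Both difficulties have been met by adding terms to the iteration.

(i) Liu [16] takes the Nesterov form of Tseng's step and appends the shrinking projection of Takahashi, Takeuchi and Kubota [20]. This gives strong convergence, but the $n$th step projects onto an intersection of $n$ half-spaces.

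(ii) Halpern's iteration [12] mixes a fixed anchor into every step. It converges strongly [23] with residual $O(1/n)$ [15, 19]. No deterministic method based on evaluations of $T$ has a better dimension-free order [18].

(iii) The accelerated inertial methods of Kim [13] and of Boţ and Nguyen [4] contain a correction involving the previous value of the operator. Halpern's iteration can itself be written in such a form [21].

This leaves a basic question: can the inertial parameters in (1.2), by themselves, produce strong convergence or a faster rate?

We show that they can produce both. Theorem 2.1 gives one explicit schedule that works for every nonexpansive mapping with a fixed point. Theorem 2.2 extends it to the common inclusion problem of [16], for forward operators that are Lipschitz on $H$ with unknown constants. Theorem 3.1 shows that the usual nonnegative parameters cannot improve the order $n^{-1/2}$, and neither can bounded parameters with $\sup|\alpha_n|<1$.

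Our parameters are negative and make $x_n-x_{n-1}$ oscillate with a slowly vanishing amplitude. After rescaling, this oscillation determines a point that acts as a Halpern anchor. That point is disturbed at every step by the current residual, multiplied by a factor of order $n^{1/4}$. The main work is to make these disturbances cancel over four consecutive steps, without any differentiability of $T$. Constant negative momentum was used earlier to stabilize game dynamics by Gidel et al. [8].

We need the following two lemmas.

**Lemma 1.1.** [3] *Let $T:H\to H$ be nonexpansive. Then $\operatorname{Fix}T$ is closed and convex. If $y_n\rightharpoonup y$ and $y_n-Ty_n\to0$, then $y\in\operatorname{Fix}T$.*

**Lemma 1.2.** [24] *Let $s_n\ge0$ satisfy $s_{n+1}\le(1-\theta_n)s_n+\theta_n\tau_n+\chi_n$. Assume that $\theta_n\in[0,1]$, $\sum\theta_n=\infty$, $\limsup\tau_n\le0$, $\chi_n\ge0$ and $\sum\chi_n<\infty$. Then $s_n\to0$.*

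## 2. Main Results

We begin with the parameters. Throughout this section, $k$ stands for $n+16$. For $n\ge0$, put $t_n=k^{-1/4}$, $\varepsilon_n=6/k$, and
$$\sigma_n=\begin{cases}-t_n,& n\equiv0\pmod 4,\\ t_n,& n\equiv1\pmod 4,\\ -5t_n/(5+72t_n),& n\equiv2\pmod 4,\\ 2t_n,& n\equiv3\pmod 4.\end{cases}$$
Define
$$\ell_n=\frac{\sigma_n}{\sigma_n-\sigma_{n+1}},\qquad \theta_n=\ell_n\varepsilon_n,\qquad \Delta_n=\theta_n-\sigma_n+(1-\theta_n)\sigma_{n+1}.$$
Finally, set $\alpha_0=\beta_0=-1/2$ and
$$\alpha_n=\frac{(1-\theta_{n-1})\Delta_n}{\Delta_{n-1}},\qquad \beta_n=-\frac{(1-\theta_{n-1})\sigma_n}{\Delta_{n-1}},\qquad n\ge1. \tag{2.1}$$

**Algorithm 2.1** (Negative inertial algorithm)

Input: $x_0\in H$ and $T:H\to H$.

1. Set $x_{-1}=x_0$.
2. **for** $n=0,1,2,\dots$ **do**
$$y_n=x_n+\beta_n(x_n-x_{n-1}),\qquad g_n=y_n-Ty_n+e_n,$$
$$x_{n+1}=x_n+\alpha_n(x_n-x_{n-1})-g_n.$$
3. **end for**

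The case $e_n\equiv0$ is exactly (1.2). The errors $e_n$ are included for use in Theorem 2.2. Write $G_n=y_n-Ty_n$. If $T$ is nonexpansive, we may define $D_n\ge0$ by
$$D_n^2=2\langle G_{n+1}-G_n,\,y_{n+1}-y_n\rangle\ \ge\ \|G_{n+1}-G_n\|^2. \tag{2.2}$$
We make two assumptions.

(a) $T$ is nonexpansive and $\operatorname{Fix}T\ne\emptyset$.

(b) There are numbers $E_n\ge\|e_n\|$ such that $E_{n+1}\le(D_n+E_n)/12$ for all $n\ge0$.

For the exact iteration, (b) holds with $E_n\equiv0$. In this section, $C$ denotes an absolute constant that may change from line to line. The constants in $O(\cdot)$ and the thresholds in "for large $n$" are also absolute.

**Lemma 2.1.** *The parameters (2.1) are well defined and bounded, with $\alpha_n<0$ and $-1<\beta_n<0$. Along the residue classes $n\equiv0,1,2,3\pmod4$, respectively,*
$$\alpha_n\to-\tfrac23,-1,-\tfrac32,-1,\qquad \beta_n\to-\tfrac13,-\tfrac12,-\tfrac12,-\tfrac23,\qquad \ell_n\to\tfrac12,\tfrac12,\tfrac13,\tfrac23.$$
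*Moreover, the numbers $\lambda_n=(\theta_n-\sigma_n)/\Delta_n$ and $\eta_n=(1-\sigma_n)/\Delta_n$ satisfy*
$$\lambda_n=\ell_n+O(k^{-3/4}),\qquad \eta_n=S_{n+1}-S_n+r_n, \tag{2.3}$$
*for some $S_n=O(k^{1/4})$ and $r_n=O(k^{-1/4})$.*

*Proof.* The signs of $\sigma_n$ alternate, so $0<\ell_n<1$. Since $k\ge16$, we have $0<\theta_n<\varepsilon_n<t_n<1$. Hence $\theta_n-\sigma_n$ and $(1-\theta_n)\sigma_{n+1}$ are both positive for even $n$ and both negative for odd $n$. This gives $\Delta_n\ne0$, $\alpha_{n+1}<0$ and $-1<\beta_{n+1}<0$.

Since $\theta_n=O(t_n^4)$, we have $\Delta_n=\sigma_{n+1}-\sigma_n+O(t_n^4)$. Let $n\equiv0\pmod4$, $t=t_n$ and $c=72/5$. Then $t_{n+i}=t+O(t^5)$ for $0\le i\le4$, and $\sigma_{n+2}=-t+ct^2+O(t^3)$. Up to terms $O(t^3)$,
$$\Delta_n=2t,\quad \Delta_{n+1}=-2t+ct^2,\quad \Delta_{n+2}=3t-ct^2,\quad \Delta_{n+3}=-3t.$$
The stated limits follow. In particular, $|\Delta_j|$ and $|\sigma_{j+1}-\sigma_j|$ are comparable to $t_j$ for all $j$, so $\lambda_j-\ell_j=O(t_j^3)$.

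Next, up to terms $O(t)$,
$$\eta_n=\frac1{2t}+\frac12,\qquad \eta_{n+1}=-\frac1{2t}+\frac12-\frac c4,$$
$$\eta_{n+2}=\frac1{3t}+\frac13+\frac c9,\qquad \eta_{n+3}=-\frac1{3t}+\frac23.$$
The sum of these four numbers is $2-5c/36+O(t)=O(t)$. For every $j$, put
$$S_j=\sum_{i=4\lfloor j/4\rfloor}^{j-1}\eta_i,\qquad r_j=\eta_j-S_{j+1}+S_j.$$
Then $S_j=O(1/t_j)$. Also $r_j=0$ unless $j\equiv3\pmod4$, in which case $r_j$ is the sum just computed. This proves (2.3). □

**Lemma 2.2.** *Let $d_0=0$, $d_{n+1}=(1-\theta_n)(x_{n+1}-x_n)/\Delta_n$, and $a_n=y_n+d_n$. Then*
$$x_n=y_n+\sigma_nd_n,\qquad y_{n+1}=y_n+\theta_n(a_n-y_n)-\lambda_ng_n,\qquad a_{n+1}=a_n-\eta_ng_n. \tag{2.4}$$

*Proof.* By (2.1) and $x_{-1}=x_0$, for every $n\ge0$,
$$\alpha_n(x_n-x_{n-1})=\Delta_nd_n,\qquad \beta_n(x_n-x_{n-1})=-\sigma_nd_n.$$
This gives the first identity, together with
$$x_{n+1}-x_n=\Delta_nd_n-g_n,\qquad d_{n+1}=(1-\theta_n)(d_n-g_n/\Delta_n).$$
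Therefore
$$y_{n+1}-y_n=\big(\Delta_n-(1-\theta_n)\sigma_{n+1}\big)\Big(d_n-\frac{g_n}{\Delta_n}\Big)+\sigma_nd_n=\theta_nd_n-\lambda_ng_n.$$
Adding $d_{n+1}-d_n=-\theta_nd_n-(1-\theta_n)g_n/\Delta_n$ gives the last identity. □

**Remark 2.1.** The second identity in (2.4) is a Halpern step with the moving anchor $a_n$. Convergence does not follow from this alone: even if $\|g_n\|$ has order $1/n$, the series $\sum\|a_{n+1}-a_n\|$ diverges. We therefore sum by parts, using (2.3), and control the differences $G_{n+1}-G_n$ through (2.2).

We can now prove the main theorem.

**Theorem 2.1.** *Assume (a) and (b), and let $R=\operatorname{dist}(x_0,\operatorname{Fix}T)$. Then the sequences $\{x_n\}$ and $\{y_n\}$ generated by Algorithm 2.1 converge in norm to the same fixed point of $T$. Moreover, for all $n\ge0$,*
$$\|y_n-Ty_n\|+E_n\le\frac{C(R+E_0)}{n+1},\qquad \|x_n-y_n\|\le\frac{C(R+E_0)}{(n+1)^{1/4}}. \tag{2.5}$$

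*Proof.* Let $q=P_{\operatorname{Fix}T}x_0$, and define
$$b_n=a_n+S_nG_n,\qquad F_n=G_n+\varepsilon_n(y_n-b_n),\qquad W_n=\max\{\|y_n-q\|,\|b_n-q\|\}.$$
Note that
$$\|G_n\|\le\|F_n\|+12W_n/k. \tag{2.6}$$

**Step 1. Recursions for $b_n$ and $y_n$.** From (2.3) and (2.4),
$$b_{n+1}-b_n=S_{n+1}(G_{n+1}-G_n)-r_nG_n-\eta_ne_n,$$
and
$$y_{n+1}-y_n=-\ell_n(F_n+p_n),\qquad p_n:=\Big(\varepsilon_nS_n+\frac{\lambda_n}{\ell_n}-1\Big)G_n+\frac{\lambda_n}{\ell_n}e_n. \tag{2.7}$$
The coefficient of $G_n$ in $p_n$ is $O(k^{-3/4})$, and $\lambda_n/\ell_n\to1$. Hence, for large $n$,
$$4\|p_n\|^2\le5E_n^2+Ck^{-3/2}\|G_n\|^2. \tag{2.8}$$
Using also (2.2), we obtain
$$\omega_n:=\|p_n\|+\|b_{n+1}-b_n\|\le C\big(k^{1/4}(D_n+E_n)+k^{-1/4}\|G_n\|\big). \tag{2.9}$$
Equation (2.7) can be written as
$$y_{n+1}=(1-\ell_n-\theta_n)y_n+\ell_nTy_n+\theta_nb_n-\ell_np_n. \tag{2.10}$$
For large $n$, the first three terms form a convex combination. Since $\|Ty_n-q\|\le\|y_n-q\|$, it follows that
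$$W_{n+1}\le W_n+\omega_n. \tag{2.11}$$

**Step 2. An energy inequality.** Put $\vartheta_n=\ell_n\varepsilon_{n+1}$. The definition of $F_n$ and (2.7) give
$$F_{n+1}=V_n+\xi_n,\qquad V_n=(1-\vartheta_n)F_n+G_{n+1}-G_n,$$
where
$$\xi_n=-\varepsilon_{n+1}(\ell_np_n+b_{n+1}-b_n)+(\varepsilon_{n+1}-\varepsilon_n)(y_n-b_n).$$
By (2.6) and (2.9),
$$\|\xi_n\|\le C\big(k^{-3/4}(D_n+E_n)+k^{-5/4}\|F_n\|+k^{-2}W_n\big). \tag{2.12}$$
By (2.2) and (2.7),
$$2\langle F_n,G_{n+1}-G_n\rangle=-\frac{D_n^2}{\ell_n}-2\langle p_n,G_{n+1}-G_n\rangle.$$
Consequently,
$$\|V_n\|^2\le(1-\vartheta_n)^2\|F_n\|^2-\Big(\frac{1-\vartheta_n}{\ell_n}-1\Big)D_n^2+2\|p_n\|D_n.$$
The expression in parentheses multiplying $D_n^2$ has limit inferior $1/2$. Also $2\|p_n\|D_n\le D_n^2/4+4\|p_n\|^2$. Thus (2.8) yields, for large $n$,
$$\|V_n\|^2\le(1-\vartheta_n)^2\|F_n\|^2-\tfrac15D_n^2+5E_n^2+Ck^{-3/2}\|G_n\|^2. \tag{2.13}$$

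Since $\liminf k\vartheta_n=2$, we have $(1+1/k)(1-\vartheta_n)^2\le1-(3-o(1))/k$. Insert (2.6), (2.12) and (2.13) into
$$\|F_{n+1}\|^2\le(1+1/k)\|V_n\|^2+(1+k)\|\xi_n\|^2.$$
The terms $Ck^{-3/2}\|F_n\|^2$ and $Ck^{-1/2}(D_n^2+E_n^2)$ are absorbed for large $n$, and we get
$$\|F_{n+1}\|^2\le\Big(1-\frac{11}{4k}\Big)\|F_n\|^2-\tfrac16D_n^2+6E_n^2+Ck^{-3}W_n^2.$$
Assumption (b) gives $8E_{n+1}^2\le(D_n^2+E_n^2)/9$. Add this to the last inequality, multiply by $(k+1)^2$, and put
$$Q_n=k^2\big(\|F_n\|^2+8E_n^2\big).$$
For large $n$, we obtain
$$Q_{n+1}+\frac{k^2}{18}(D_n^2+E_n^2)\le\Big(1-\frac1{2k}\Big)Q_n+\frac CkW_n^2. \tag{2.14}$$

**Step 3. Boundedness and the rate.** Take $n_0$ so large that (2.11) and (2.14) hold for $n\ge n_0$, and let $k_0=n_0+16$. Until $n_0$ is fixed below, all constants are independent of it. For $N\ge n_0$, put
$$W=\max_{n_0\le n\le N}W_n,\qquad Z=\sqrt{Q_{n_0}}+W.$$
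Induction in (2.14) gives $Q_n\le CZ^2$. With (2.6), this implies
$$\|G_n\|+E_n\le CZ/k,\qquad n_0\le n\le N. \tag{2.15}$$
Next, multiply (2.14) by $k^{-1/4}$ and sum. Since $(k+1)^{-1/4}Q_{n+1}\le k^{-1/4}Q_{n+1}$, the terms containing $Q_n$ telescope, and
$$\sum_{n=n_0}^Nk^{7/4}(D_n^2+E_n^2)\le Ck_0^{-1/4}Z^2.$$
By the Cauchy–Schwarz inequality,
$$\sum_{n=n_0}^Nk^{1/4}(D_n+E_n)\le\Big(\sum_{n=n_0}^Nk^{7/4}(D_n+E_n)^2\Big)^{1/2}\Big(\sum_{n\ge n_0}k^{-5/4}\Big)^{1/2}\le Ck_0^{-1/4}Z.$$
Combining this with (2.9) and (2.15), we find that
$$\sum_{n=n_0}^N\omega_n\le Ck_0^{-1/4}Z. \tag{2.16}$$

Now fix the absolute integer $n_0$ so that the right-hand side of (2.16) is at most $Z/2$. By (2.11), $W\le W_{n_0}+Z/2$. Therefore
$$Z\le2\big(W_{n_0}+\sqrt{Q_{n_0}}\big), \tag{2.17}$$
and this bound does not depend on $N$.

It remains to bound the first $n_0$ steps. Let $X_n=\|x_n-q\|+\|x_{n-1}-q\|+E_n$. The parameters are bounded, $\|G_n\|\le2\|y_n-q\|$, and $D_n\le2\|y_{n+1}-y_n\|$. Hence the algorithm and (b) give $X_{n+1}\le CX_n$. Since $n_0$ is absolute,
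$$W_n+\sqrt{Q_n}+\|G_n\|\le C(R+E_0),\qquad 0\le n\le n_0.$$
Letting $N\to\infty$ in (2.15)–(2.17) proves the first estimate in (2.5), as well as
$$\sup_nW_n\le C(R+E_0),\qquad \sum_n\omega_n<\infty. \tag{2.18}$$
The second estimate in (2.5) follows from $x_n-y_n=\sigma_n(b_n-y_n-S_nG_n)$.

**Step 4. Strong convergence.** By (2.18), $b_n$ converges in norm to some $b\in H$. Put $z=P_{\operatorname{Fix}T}b$. We finish with the usual argument for Halpern's iteration.

The sequence $\{y_n\}$ is bounded, and its weak cluster points lie in $\operatorname{Fix}T$ by (2.5) and Lemma 1.1. The characterization of the metric projection therefore gives
$$\limsup_{n\to\infty}\langle b_n-z,y_{n+1}-z\rangle\le0.$$
Apply the inequality $\|u+v\|^2\le\|u\|^2+2\langle v,u+v\rangle$ to (2.10). For large $n$,
$$\|y_{n+1}-z\|^2\le(1-\theta_n)\|y_n-z\|^2+2\theta_n\langle b_n-z,y_{n+1}-z\rangle+2\|p_n\|\,\|y_{n+1}-z\|.$$
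The last term is summable by (2.18), and $\sum\theta_n=\infty$. Lemma 1.2 yields $y_n\to z$. Then $x_n\to z$ by (2.5). □

**Corollary 2.1.** *Let $A$ be maximal monotone, let $B$ be $1/L$-cocoercive, and let $0<\gamma\le2/L$. Assume that $\Lambda=(A+B)^{-1}(0)$ is nonempty. Run (1.2) with $T=J_{\gamma A}(I-\gamma B)$, $x_{-1}=x_0$ and the parameters (2.1). Then $x_n$, $y_n$ and $z_n=Ty_n$ converge in norm to the same point of $\Lambda$, and*
$$\operatorname{dist}\big(0,(A+B)z_n\big)\le\frac{C\operatorname{dist}(x_0,\Lambda)}{\gamma(n+1)}.$$

*Proof.* The vector $\gamma^{-1}\big((I-\gamma B)y_n-(I-\gamma B)z_n\big)$ belongs to $(A+B)z_n$, and $I-\gamma B$ is nonexpansive. Apply Theorem 2.1 with $E_n\equiv0$. □

We turn to the common inclusion problem of [16], under the following assumptions.

(c) For $m=1,\dots,M$, the operator $A_m:H\rightrightarrows H$ is maximal monotone, and $B_m:H\to H$ is monotone and $L$-Lipschitz. The constant $L>0$ need not be known.

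(d) The set $\Lambda=\bigcap_{m=1}^M(A_m+B_m)^{-1}(0)$ is nonempty.

The forward-backward mappings need no longer be nonexpansive. We use a single forward-backward step to approximate the resolvent of $A_m+B_m$, evaluating $B_m$ at a point predicted from the previous residual. Predictors of this kind are used in the anchored extragradient methods of [5, 14]. The test (2.19) is the Armijo-like test of [16, 22].

**Algorithm 2.2** (Negative inertial splitting algorithm)

Input: $x_0\in H$ and $\gamma_0>0$. Set $\gamma=\gamma_0$.

1. Set $x_{-1}=x_0$ and $g_{-1,m}=0$ for all $m$.
2. **for** $n=0,1,2,\dots$ **do**
3. Set $y_n=x_n+\beta_n(x_n-x_{n-1})$. For $m=1,\dots,M$, compute
$$u_{n,m}=y_n-g_{n-1,m},\qquad z_{n,m}=J_{\gamma A_m}(y_n-\gamma B_mu_{n,m}),\qquad g_{n,m}=y_n-z_{n,m}.$$
4. Accept iteration $n$ if, for every $m$,
$$\gamma\|B_mz_{n,m}-B_mu_{n,m}\|\le\tfrac1{13}\|z_{n,m}-u_{n,m}\|. \tag{2.19}$$
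Otherwise, halve $\gamma$ and restart from line 1.
5. Set $x_{n+1}=x_n+\alpha_n(x_n-x_{n-1})-\frac1M\sum_{m=1}^Mg_{n,m}$.
6. **end for**

**Theorem 2.2.** *Assume (c) and (d), and let $R=\operatorname{dist}(x_0,\Lambda)$. Algorithm 2.2 restarts at most $\max\{0,\lceil\log_2(13\gamma_0L)\rceil\}$ times, and always $\gamma\ge\min\{\gamma_0,1/(26L)\}$. In the last run, $x_n$, $y_n$ and all $z_{n,m}$ converge in norm to the same point of $\Lambda$. At every accepted iteration $n$ of every run,*
$$\Big\|\frac1M\sum_{m=1}^M(y_n-z_{n,m})\Big\|\le\frac{CR}{n+1}. \tag{2.20}$$
*If $M=1$, then at these iterations also*
$$\operatorname{dist}\big(0,(A_1+B_1)z_{n,1}\big)\le \frac{CR}{\gamma(n+1)}.$$

*Proof.* The test (2.19) holds whenever $\gamma L\le1/13$. This proves the assertions about restarts and step sizes.

Fix one run. By (c), each $A_m+B_m$ is maximal monotone [3]. Put
$$T_m=J_{\gamma(A_m+B_m)},\qquad K_m=I-T_m,\qquad T=\frac1M\sum_{m=1}^MT_m.$$
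Both $T_m$ and $K_m$ are firmly nonexpansive, so
$$\frac1M\sum_{m=1}^M\|K_my-K_my'\|^2\le\langle(I-T)y-(I-T)y',\,y-y'\rangle. \tag{2.21}$$
Taking $y'\in\Lambda$ shows that $\operatorname{Fix}T=\Lambda$. Thus (a) holds.

Let $e_{n,m}=T_my_n-z_{n,m}$, so that $g_{n,m}=K_my_n+e_{n,m}$. The run is Algorithm 2.1 with $e_n=M^{-1}\sum_me_{n,m}$. The definition of $z_{n,m}$ gives
$$z_{n,m}=T_m\big(y_n+\gamma(B_mz_{n,m}-B_mu_{n,m})\big).$$
Since $z_{n,m}-u_{n,m}=g_{n-1,m}-g_{n,m}$, every accepted iteration satisfies
$$13\|e_{n,m}\|\le\|g_{n,m}-g_{n-1,m}\|.$$
It follows that $12\|e_{0,m}\|\le\|K_my_0\|\le R$, and that
$$12\|e_{n,m}\|\le\|K_my_n-K_my_{n-1}\|+\|e_{n-1,m}\|,\qquad n\ge1.$$
Set $E_n=(M^{-1}\sum_m\|e_{n,m}\|^2)^{1/2}$. Minkowski's inequality and (2.21) give (b), with $E_0\le R/12$. If the run is interrupted, we continue it, for the analysis only, with exact steps and $E_n=0$. This preserves (b).

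Theorem 2.1 now gives (2.20) and, in the last run, $x_n,y_n\to z\in\Lambda$. Since $E_n\to0$, also $z_{n,m}=T_my_n-e_{n,m}\to z$.

Finally, let $M=1$. Then
$$\gamma^{-1}g_{n,1}+B_1z_{n,1}-B_1u_{n,1}\in(A_1+B_1)z_{n,1}.$$
By (2.19), this vector has norm at most $\gamma^{-1}\big(\|g_{n,1}\|+\|g_{n,1}-g_{n-1,1}\|/13\big)$. The last assertion follows from (2.20). □

## 3. A planar example

We now show that the customary parameters in (1.2) cannot give the rate of Theorem 2.1. Planar rotations are known to be worst cases for the proximal point algorithm [10], and lower bounds for methods with constant coefficients were proved in [9]. Below, the example is fixed before the parameters are chosen, so the parameters may depend on the iterates in any way.

**Theorem 3.1.** *Let $\mu\ge1$ and $0\le\bar\alpha<1$. There is $c=c(\mu,\bar\alpha)>0$ such that, for every $N\ge0$, some skew linear operator $B$ on $\mathbb R^2$ has the following property. Let $T$ be either its resolvent $(I+B)^{-1}$ or its Tseng mapping $I-B+B^2$. Then $T$ is nonexpansive and $\operatorname{Fix}T=\{0\}$. Suppose that $x_{-1}=x_0$ and that the parameters in (1.2) satisfy one of the following:*

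*(i) $0\le\beta_n\le\mu\alpha_n$ for all $n$;*

*(ii) $|\alpha_n|\le\bar\alpha$ and $|\beta_n|\le\mu$ for all $n$.*

*Then*
$$\min_{0\le n\le N}\|y_n-Ty_n\|\ge\frac{c\|x_0\|}{\sqrt{N+1}}.$$

*Proof.* Identify $\mathbb R^2$ with $\mathbb C$, and assume that $x_0\ne0$. Put $\psi=c_0/\sqrt{N+1}$, where $0<c_0\le1/(16\mu^2)$ will be small in terms of $\mu$ and $\bar\alpha$. Let $B$ be multiplication by $-i\tan\psi$. Then $T$ is multiplication by $1+\zeta$, where
$$\zeta=ie^{i\psi}\sin\psi\qquad\text{or}\qquad \zeta=ie^{i\psi}\frac{\tan\psi}{\cos\psi}.$$
In both cases $|1+\zeta|<1$, $\arg\zeta=\pi/2+\psi$, and $0.99\psi\le|\zeta|\le1.01\psi$.

As long as $x_n\ne0$, define $w_n=(x_n-x_{n-1})/x_n$ and $u_n=(x_{n+1}-x_n)/x_n$. Then $w_0=0$, and
$$u_n=(\alpha_n+\beta_n\zeta)w_n+\zeta,\qquad w_{n+1}=\frac{u_n}{1+u_n}=\frac{u_n+|u_n|^2}{|1+u_n|^2}. \tag{3.1}$$
We prove by induction that, for some $K=K(\mu,\bar\alpha)$,
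$$|1+u_n|\ge1-K\psi^2>0,\qquad |1+\beta_nw_n|\ge\tfrac12. \tag{3.2}$$
In particular, no $x_n$ vanishes.

**Case (i).** Put $\varphi=6\mu^2\psi$ and $\delta=2\mu\psi$, so that $\varphi+\delta\le1/2$. For $0\le s<\pi/2$, consider the convex cone
$$\Sigma_s=\{re^{i\tau}:r\ge0,\ 0\le\tau\le\pi/2+s\}.$$
Every $v\in\Sigma_s$ satisfies $|1+v|\ge\cos s$.

Assume that $w_n\in\Sigma_\varphi$. For $0\le s\le\mu$, the argument of $1+s\zeta$ lies in $[0,\delta]$. Hence $u_n-\zeta=(\alpha_n+\beta_n\zeta)w_n$ belongs to $\Sigma_{\varphi+\delta}$, and so does $u_n$. Also $\beta_nw_n\in\Sigma_\varphi$. This gives (3.2) with $K=32\mu^4$.

To continue the induction, write $\mathcal L(v)=\operatorname{Re}(e^{-i\varphi}v)$. Then
$$\mathcal L(u_n-\zeta)\ge-\delta(|u_n|+|\zeta|),\qquad \mathcal L(\zeta)=|\zeta|\sin(\varphi-\psi)\ge4.7\mu^2\psi^2.$$
Since $\cos\varphi\ge1/2$,
$$\begin{aligned}\mathcal L(u_n+|u_n|^2)&\ge\tfrac12|u_n|^2-\delta|u_n|-\delta|\zeta|+4.7\mu^2\psi^2\\&\ge-\tfrac12\delta^2-\delta|\zeta|+4.7\mu^2\psi^2\ \ge\ 0.\end{aligned}$$
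Also $\operatorname{Im}(u_n+|u_n|^2)\ge0$. These two inequalities and (3.1) show that $w_{n+1}\in\Sigma_\varphi$.

**Case (ii).** Put $K_1=3/(1-\bar\alpha)$, and take $c_0$ so small that $\mu K_1\psi\le1/2$ and $K_1^2\psi\le1$. If $|w_n|\le K_1\psi$, then (3.1) gives
$$|u_n|\le(\bar\alpha K_1+2)\psi=(K_1-1)\psi,\qquad |w_{n+1}|\le K_1\psi.$$
Thus these bounds hold for all $n$. Furthermore,
$$|\operatorname{Re}u_n|\le\bar\alpha|\operatorname{Re}w_n|+1.01(1+\mu K_1)\psi^2,\qquad |w_{n+1}-u_n|=|u_nw_{n+1}|\le K_1^2\psi^2.$$
By induction, $|\operatorname{Re}w_n|$ and $|\operatorname{Re}u_n|$ are at most $K\psi^2$, where
$$K=\frac{1.01(1+\mu K_1)+K_1^2}{1-\bar\alpha}.$$
This proves (3.2), provided that $Kc_0^2<1$.

In either case, choose $c_0$ so that $Kc_0^2\le1/2$. For $n\le N$, (3.2) gives
$$|y_n|\ge\tfrac12(1-K\psi^2)^N|x_0|\ge\tfrac14|x_0|.$$
Since $|y_n-Ty_n|=|\zeta||y_n|$, the theorem follows with $c=c_0/5$. □

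**Remark 3.1.** Condition (i) covers the heavy-ball and Nesterov forms with any nonnegative inertia, however large. Condition (ii) shows that a bounded schedule with a uniform $O(1/n)$ bound must have $\sup|\alpha_n|\ge1$, as (2.1) does.

**Remark 3.2.** We record the limits of our results.

- The rate in Theorem 2.1 matches the order of Halpern's iteration, but our constant is large and has not been optimized. We make no claim about practical performance.
- The rate concerns the points $y_n$ at which $T$ is evaluated. For $M>1$, the rate in Theorem 2.2 concerns the averaged residual.
- Unlike in [16], the limit is not identified as the projection of a prescribed point.
- Our construction uses $\beta_n\ne\alpha_n$. We do not know whether the conclusions of Theorem 2.1 can hold for the Nesterov form with parameters of arbitrary sign.

## References

[1] F. Alvarez, H. Attouch, An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping, Set-Valued Anal. 9 (2001), 3–11.

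[2] H. Attouch, A. Cabot, Convergence of a relaxed inertial forward-backward algorithm for structured monotone inclusions, Appl. Math. Optim. 80 (2019), 547–598.

[3] H.H. Bauschke, P.L. Combettes, Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd ed., Springer, 2017.

[4] R.I. Boţ, D.-K. Nguyen, Fast Krasnosel'skiĭ–Mann algorithm with a convergence rate of the fixed point iteration of $o(1/k)$, SIAM J. Numer. Anal. 61 (2023), 2813–2843.

[5] Y. Cai, A. Oikonomou, W. Zheng, Accelerated algorithms for constrained nonconvex-nonconcave min-max optimization and comonotone inclusion, Proc. ICML, 2024.

[6] Q.-L. Dong, Y.J. Cho, T.M. Rassias, General inertial Mann algorithms and their convergence analysis for nonexpansive mappings, in: Applications of Nonlinear Analysis, pp. 175–191, Springer, 2018.

[7] FISTA converges only weakly, preprint, arXiv:2612.10287, 2026.

[8] G. Gidel et al., Negative momentum for improved game dynamics, Proc. AISTATS, 2019.

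[9] N. Golowich, S. Pattathil, C. Daskalakis, Tight last-iterate convergence rates for no-regret learning in multi-player games, Proc. NeurIPS, 2020.

[10] G. Gu, J. Yang, Tight sublinear convergence rate of the proximal point algorithm for maximal monotone inclusion problems, SIAM J. Optim. 30 (2020), 1905–1921.

[11] O. Güler, On the convergence of the proximal point algorithm for convex minimization, SIAM J. Control Optim. 29 (1991), 403–419.

[12] B. Halpern, Fixed points of nonexpanding maps, Bull. Amer. Math. Soc. 73 (1967), 957–961.

[13] D. Kim, Accelerated proximal point method for maximally monotone operators, Math. Program. 190 (2021), 57–87.

[14] S. Lee, D. Kim, Fast extra gradient methods for smooth structured nonconvex-nonconcave minimax problems, Proc. NeurIPS, 2021.

[15] F. Lieder, On the convergence rate of the Halpern-iteration, Optim. Lett. 15 (2021), 405–418.

[16] L. Liu, Strong convergence of a modified inertial forward-backward splitting algorithm for a inclusion problem, J. Appl. Numer. Optim. 2 (2020), 373–385.

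[17] D.A. Lorenz, T. Pock, An inertial forward-backward algorithm for monotone inclusions, J. Math. Imaging Vision 51 (2015), 311–325.

[18] J. Park, E.K. Ryu, Exact optimal accelerated complexity for fixed-point iterations, Proc. ICML, 2022.

[19] S. Sabach, S. Shtern, A first order method for solving convex bilevel optimization problems, SIAM J. Optim. 27 (2017), 640–660.

[20] W. Takahashi, Y. Takeuchi, R. Kubota, Strong convergence theorems by hybrid methods for families of nonexpansive mappings in Hilbert spaces, J. Math. Anal. Appl. 341 (2008), 276–286.

[21] Q. Tran-Dinh, From Halpern's fixed-point iterations to Nesterov's accelerated interpretations for root-finding problems, Comput. Optim. Appl. 87 (2024), 181–218.

[22] P. Tseng, A modified forward-backward splitting method for maximal monotone mappings, SIAM J. Control Optim. 38 (2000), 431–446.

[23] R. Wittmann, Approximation of fixed points of nonexpansive mappings, Arch. Math. 58 (1992), 486–491.

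[24] H.K. Xu, Iterative algorithms for nonlinear operators, J. Lond. Math. Soc. 66 (2002), 240–256.
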